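\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\intd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\inner}[2]{\left( #1, #2\right)}
\newcommand{\reals}{\mathbb{R}}

\begin{document}
\title[]{A Short Analysis of Additive Multigrid for the Discrete Fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interface unknowns in coupled problems call for preconditioners for fractional powers of a discrete Laplacian. B\ae rland, Kuchta and Mardal introduced an additive multigrid preconditioner for this purpose. For linear elements on $J$ nested quasi-uniform meshes with bounded refinement ratio, they bounded its condition number by $CJ$, provided that the fractionality $s\ge 0$ is smaller than the elliptic regularity index $\alpha\le 1$ of the domain. We give a short proof of this theorem, valid for all $s\in[0,1)$ and without the regularity assumption. It compares the Laplacian with one block diagonal operator by means of a weak-type version of the L\"owner--Heinz inequality. The only finite element estimates quoted are the inverse inequality and first order quasi-interpolation. A separate short argument on Lipschitz polyhedra adds the endpoint $s=1$ and makes the constants independent of $s$.
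\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

When two models are coupled across an interface by a Lagrange multiplier, the multiplier typically belongs to a Sobolev space of fractional order. A block preconditioner for the coupled system must then contain an approximate solver for a problem of the type
\begin{equation}
\label{eq:model}
A_h^s u = f,
\end{equation}
where $A_h$ is a finite element Laplacian and the power is defined spectrally.

For $s\in[0,1]$, B\ae rland, Kuchta and Mardal \cite{BKM} precondition \eqref{eq:model} by a variant $B_h^s$ of the additive method of \cite{BPX90}. It solves the fractional problem exactly on the coarsest of $J$ nested meshes. On each of the other meshes it divides the $i$th entry of the residual by $\mat{M}_{i,i}^{1-s}\mat{A}_{i,i}^{s}$, where $\mat{M}$ and $\mat{A}$ are the mass and stiffness matrices. Their main result, \cite[Theorem 4.1]{BKM}, concerns continuous piecewise linear elements with Dirichlet conditions, on quasi-uniform meshes with bounded refinement ratio. It states that
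\begin{equation}
\label{eq:goal}
c\inner{A_h^s v}{v}\le \inner{B_h^sA_h^s v}{A_h^s v}\le CJ\inner{A_h^s v}{v}
\end{equation}
for all finite element functions $v$, with $c,C>0$ independent of $J$ and of the mesh sizes. The hypothesis is that the Dirichlet problem has $H^{1+\alpha}$ regularity for some $\alpha$ with $s<\alpha\le1$, so that in particular $s<1$. The proof combines the non-nested multigrid theory of \cite{BPX91}, two applications of Jensen's operator inequality, and the error estimate of Bonito and Pasciak \cite{BP} for fractional powers.

Bounds of this kind can also be reached through multilevel norm equivalences, see \cite{Oswald,BY,BPV}. The closest work in this direction is that of Borthagaray, Nochetto, Wu and Xu \cite{BNWX}, who obtain bounds uniform in $J$ and $s$ for a rescaled preconditioner on Lipschitz domains. Their lower bound starts from the multilevel norm equivalence in $H^1$, which is a substantial theorem in itself, and interpolates it. For $0<s<1$ one can instead use the classical relation between approximation spaces and interpolation spaces, see \cite[Chapter 7]{DL} and \cite[Section 2.6]{Fuhrer}. Along either route, one arrives at \eqref{eq:goal} by identifying an interpolation norm with the norm given by $A_h^s$, estimating the coarse component in its own discrete norm, and converting a stable decomposition into a bound for the preconditioner. Locally refined meshes, which we do not consider, are treated for the integral fractional Laplacian in \cite{FMP,BNWX,FHMP}.

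Our aim is to prove \eqref{eq:goal} with none of these steps. Let $Q_k$ be the $L^2$-projection onto level $k$, let $A_1$ be the coarse Laplacian, and let $\lambda_k$ be a fixed multiple of $h_k^{-2}$. The operator
\[
L=A_1Q_1+\sum_{k=2}^J\lambda_k(Q_k-Q_{k-1})
\]
is block diagonal, and $L^{-s}\le 2B_h^s$ holds term by term. It is therefore enough for the lower bound to show that $L^s\le CA_h^s$. The L\"owner--Heinz inequality would deduce this from $L\le CA_h$, but that is the hard half of the $H^1$ norm equivalence. The point is that for $s<1$ the usual proof of the L\"owner--Heinz inequality needs less: it suffices that $tE_t\le CA_h$ for every $t>0$, where $E_t$ is the spectral projection of $L$ for $(t,\infty)$. This condition involves the coarse level and only one other level at a time, and it follows at once from first order approximation.

The contribution is thus the proof and not the estimate. That elliptic regularity can be dispensed with is known for related preconditioners from the works above, and the key Lemma \ref{lem:weak} is an operator form of the classical principle behind \cite[Chapter 7]{DL}, that a Jackson inequality at one order gives square summability at all lower orders. In this form the principle has a proof of a few lines and handles the coarse solve together with the other levels. It also does not require the mesh sizes to decrease geometrically, which is not assumed in \cite{BKM} either.

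Section \ref{sec:prelim} contains the operator inequalities and Section \ref{sec:abstract} the multilevel argument. In Section \ref{sec:fem} we check its assumptions for $B_h^s$, which completes the proof of \eqref{eq:goal} for $s\in[0,1)$. Section \ref{sec:endpoint} is a complement on $s=1$ and is not needed for the theorem of \cite{BKM}.

\section{Notation and preliminaries}
\label{sec:prelim}

In this section and the next, $V$ is a finite-dimensional real Hilbert space with inner product $\inner{\cdot}{\cdot}$ and norm $\norm{\cdot}$. For symmetric operators on $V$, the notation $X\le Y$ means that $Y-X$ is positive semi-definite, and functions of $X$ are defined through its eigenvalues. If $Y$ is symmetric positive definite (SPD), completing the square gives
\begin{equation}
\label{eq:dual}
\inner{Y^{-1}v}{v}=\max_{w\in V}\big(2\inner{v}{w}-\inner{Yw}{w}\big).
\end{equation}
Hence inversion reverses the order of SPD operators. For $t>0$, the function $f_t(x)=x/(x+t)=1-t/(x+t)$ therefore satisfies
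\begin{equation}
\label{eq:monotone}
0\le X\le Y\quad\Longrightarrow\quad f_t(X)\le f_t(Y).
\end{equation}
For $0<s<1$ and $Y\ge0$, rescaling $t$ by each nonzero eigenvalue of $Y$ shows that
\begin{equation}
\label{eq:integral}
\int_0^\infty t^{s-1}f_t(Y)\intd t=\kappa_sY^s,\qquad
\kappa_s:=\int_0^\infty\frac{t^{s-1}}{1+t}\intd t\le\frac1s+\frac1{1-s}=\frac{1}{s(1-s)},
\end{equation}
where the bound on $\kappa_s$ comes from $1+t\ge\max\{1,t\}$. Together, \eqref{eq:monotone} and \eqref{eq:integral} are the standard proof (cf.\ \cite[Chapter V]{Bhatia}) of the L\"owner--Heinz inequality
\begin{equation}
\label{eq:LH}
0\le X\le Y\quad\Longrightarrow\quad X^s\le Y^s,\qquad 0<s\le1.
\end{equation}
The same two facts give the following weak-type version.

\begin{lemma}
\label{lem:weak}
Let $X$ and $Y$ be SPD, and let $E_t$ be the orthogonal projection onto the span of the eigenvectors of $X$ with eigenvalue greater than $t$. If $tE_t\le Y$ for every $t>0$, then
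\[
X^s\le\frac{2}{1-s}\,Y^s,\qquad 0\le s<1.
\]
\end{lemma}

\begin{proof}
The case $s=0$ is trivial, so let $s>0$. Since $f_t(0)=0$ and $f_t(t)=\frac12$, \eqref{eq:monotone} gives $\frac12E_t=f_t(tE_t)\le f_t(Y)$. Applying $x^s=s\int_0^xt^{s-1}\intd t$ to the eigenvalues of $X$, and then \eqref{eq:integral}, we get
\[
X^s=s\int_0^\infty t^{s-1}E_t\intd t\le 2s\int_0^\infty t^{s-1}f_t(Y)\intd t\le\frac{2}{1-s}\,Y^s.\qedhere
\]
\end{proof}

\section{Abstract multilevel theory}
\label{sec:abstract}

Let $A$ be an SPD operator on $V$, and let $V_1\subset\dots\subset V_J=V$ be subspaces, $J\ge2$. We write $Q_k$ for the orthogonal projection onto $V_k$, and define $A_k:V_k\to V_k$ by $\inner{A_kv}{w}=\inner{Av}{w}$ for $v,w\in V_k$. Fix $s\in[0,1]$. Given symmetric smoothers $R_k:V_k\to V_k$ for $k\ge2$, we set
\begin{equation}
\label{eq:B}
B=\sum_{k=1}^JR_kQ_k,\qquad R_1=A_1^{-s}.
\end{equation}

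We make three assumptions, which involve positive numbers $\lambda_1,\dots,\lambda_J$ and constants $0<C_1\le1\le C_2$ and $C_3>0$. The first is the inverse inequality
\begin{equation}
\tag{A.1}\label{A1}
A_k\le\lambda_kI\quad\text{on }V_k,\qquad k=1,\dots,J.
\end{equation}
The second says that each smoother is comparable to a scaling,
\begin{equation}
\tag{A.2}\label{A2}
C_1\lambda_k^{-s}I\le R_k\le C_2\lambda_k^{-s}I\quad\text{on }V_k,\qquad k=2,\dots,J.
\end{equation}
The third combines stability of $Q_1$ with first order approximation,
\begin{equation}
\tag{A.3}\label{A3}
A_1Q_1+\lambda_k(I-Q_{k-1})\le C_3A\quad\text{on }V,\qquad k=2,\dots,J.
\end{equation}
Note that \eqref{A3} contains neither a fractional power nor a sum over the levels.

\begin{theorem}
\label{thm:abstract}
If \eqref{A1}, \eqref{A2} and \eqref{A3} hold, then
\begin{equation}
\label{eq:abstract}
\frac{1-s}{2}\,C_1C_3^{-s}A^{-s}\le B\le C_2JA^{-s}.
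\end{equation}
\end{theorem}

\begin{proof}
Restricting the maximum in \eqref{eq:dual} to $w\in V_k$ shows that $A_k^{-1}Q_k\le A^{-1}$. Hence $A_k^{-s}Q_k\le A^{-s}$, by \eqref{eq:LH} if $s>0$ and trivially if $s=0$. By \eqref{A1}, \eqref{A2} and the choice of $R_1$, we have $R_k\le C_2A_k^{-s}$ for every $k$. Summing over $k$ gives the upper bound.

For the lower bound we may assume $s<1$. Define
\begin{equation}
\label{eq:L}
L=A_1Q_1+\sum_{k=2}^J\lambda_k(Q_k-Q_{k-1}).
\end{equation}
The projections $Q_1,Q_2-Q_1,\dots,Q_J-Q_{J-1}$ are mutually orthogonal and add up to $I$. So $L$ is SPD and block diagonal, and by $Q_k-Q_{k-1}\le Q_k$ and \eqref{A2},
\begin{equation}
\label{eq:LB}
L^{-s}=A_1^{-s}Q_1+\sum_{k=2}^J\lambda_k^{-s}(Q_k-Q_{k-1})\le C_1^{-1}B.
\end{equation}
Let $t>0$ and let $E_t$ be the spectral projection of $L$ for $(t,\infty)$. It is block diagonal too, and its coarse block satisfies $tE_tQ_1\le A_1Q_1$. The remaining part is
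\begin{equation}
\label{eq:G}
G_t:=E_t(I-Q_1)=\sum_{k\ge2,\ \lambda_k>t}(Q_k-Q_{k-1}).
\end{equation}
If $m$ is the smallest index in this sum, then $tG_t\le\lambda_m(I-Q_{m-1})$. If the sum is empty, the same inequality holds with $m=J$. Thus, by \eqref{A3},
\[
tE_t\le A_1Q_1+\lambda_m(I-Q_{m-1})\le C_3A.
\]
Lemma \ref{lem:weak} now gives $L^s\le\frac{2}{1-s}C_3^sA^s$. Inverting this and using \eqref{eq:LB} proves the lower bound.
\end{proof}

\section{Preconditioner for the discrete fractional Laplacian}
\label{sec:fem}

We now take up the setting of \cite[Section 4]{BKM}. Let $\Omega\subset\reals^n$ be a bounded Lipschitz polyhedron, and let $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ refer to $L^2(\Omega)$. Let $\T_1,\dots,\T_J$ be conforming simplicial meshes of $\Omega$, each a refinement of the one before, and let $h_k$ be the largest diameter of a simplex in $\T_k$. We assume quasi-uniformity and bounded refinement: for some constants $\sigma>0$ and $\gamma\ge1$, every simplex of $\T_k$ contains a ball of radius $\sigma h_k$, and $h_{k-1}\le\gamma h_k$. The space $V_k$ consists of the continuous piecewise linear functions on $\T_k$ with zero boundary values. On $V_h=V_J$, the operator $A=A_h$ is given by $\inner{A_hv}{w}=\inner{\nabla v}{\nabla w}$.

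We quote two textbook estimates, with constants $K_0\ge1$ and $K_1$ that depend only on $\Omega$ and $\sigma$. The first is the inverse inequality \cite[Section 4.5]{BS},
\begin{equation}
\label{eq:inverse}
\norm{\nabla v}^2\le K_0h_k^{-2}\norm{v}^2,\qquad v\in V_k.
\end{equation}
The second is that for every $v\in H_0^1(\Omega)$ there is a $v_k\in V_k$, for instance the Scott--Zhang interpolant \cite{SZ}, with
\begin{equation}
\label{eq:SZ}
h_k^{-2}\norm{v-v_k}^2+\norm{\nabla v_k}^2\le K_1\norm{\nabla v}^2.
\end{equation}
We choose $\lambda_k=K_0h_k^{-2}$, so that \eqref{A1} is just \eqref{eq:inverse}.

Let $\N_k$ be the set of interior vertices of $\T_k$. For $\nu\in\N_k$, let $\phi_{k,\nu}$ be the nodal basis function and $Q_{k,\nu}$ the $L^2$-projection onto its span. This span is the space of functions in $V_k$ supported in the patch of $\nu$, and the Laplacian of this space is multiplication by $a_{k,\nu}=\norm{\nabla\phi_{k,\nu}}^2/\norm{\phi_{k,\nu}}^2$. The preconditioner of \cite[(4.2), (4.4)]{BKM} is therefore
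\begin{equation}
\label{eq:Bh}
B_h^s=A_1^{-s}Q_1+\sum_{k=2}^JR_k^sQ_k,\qquad R_k^s=\sum_{\nu\in\N_k}a_{k,\nu}^{-s}Q_{k,\nu}.
\end{equation}
On $B_h^s$ and $R_k^s$ the superscript is a label and not a power. The next two lemmas verify the remaining assumptions.

\begin{lemma}
\label{lem:smoother}
For $s\in[0,1]$, the smoothers $R_k^s$ satisfy \eqref{A2} with $C_1=\frac12$ and $C_2=\frac{n+2}{2}K_0^s$.
\end{lemma}

\begin{proof}
On each simplex of its support, $\phi_{k,\nu}$ is affine with range $[0,1]$, so $|\nabla\phi_{k,\nu}|\ge h_k^{-1}\ge h_k^{-1}\phi_{k,\nu}$ there. With \eqref{eq:inverse} this gives $\lambda_k/K_0\le a_{k,\nu}\le\lambda_k$, and hence
\[
\lambda_k^{-s}S\le R_k^s\le K_0^s\lambda_k^{-s}S,\qquad S=\sum_{\nu\in\N_k}Q_{k,\nu}.
\]
In the nodal basis of $V_k$, the matrix of $S$ is $\mat{D}^{-1}\mat{M}$, where $\mat{M}$ is the mass matrix and $\mat{D}$ its diagonal. We bound its eigenvalues as in \cite{Wathen}. The mass matrix of a simplex is a positive multiple of $(1+\delta_{i,j})_{i,j=0}^n$, which has diagonal entries $2$ and eigenvalues $1$ and $n+2$. Summing over the simplices gives $\frac12\mat{D}\le\mat{M}\le\frac{n+2}{2}\mat{D}$, that is, $\frac12I\le S\le\frac{n+2}{2}I$ on $V_k$.
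\end{proof}

\begin{lemma}
\label{lem:approx}
Assumption \eqref{A3} holds with $C_3=(2+\gamma^2)K_0K_1$.
\end{lemma}

\begin{proof}
Let $v\in V_h$, and take $v_1,\dots,v_J$ from \eqref{eq:SZ}. Since $Q_1v=v_1+Q_1(v-v_1)$, \eqref{eq:inverse} gives
\[
\inner{A_1Q_1v}{v}=\norm{\nabla Q_1v}^2\le2\norm{\nabla v_1}^2+2K_0h_1^{-2}\norm{v-v_1}^2\le2K_0K_1\norm{\nabla v}^2.
\]
Since $Q_{k-1}v$ is the best $L^2$-approximation of $v$ in $V_{k-1}$,
\[
\lambda_k\inner{(I-Q_{k-1})v}{v}=\lambda_k\norm{v-Q_{k-1}v}^2\le\gamma^2K_0h_{k-1}^{-2}\norm{v-v_{k-1}}^2\le\gamma^2K_0K_1\norm{\nabla v}^2.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
Let the meshes be quasi-uniform with bounded refinement, as above, and let $s\in[0,1)$. Then, for every $v\in V_h$,
\begin{equation}
\label{eq:main}
\frac{1-s}{4}\,C_3^{-s}\inner{A_h^sv}{v}\le\inner{B_h^sA_h^sv}{A_h^sv}\le\frac{n+2}{2}\,K_0^sJ\inner{A_h^sv}{v},
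\end{equation}
where $C_3=(2+\gamma^2)K_0K_1$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:smoother} and \ref{lem:approx}, Theorem \ref{thm:abstract} applies. Evaluate the quadratic forms in \eqref{eq:abstract} at $A_h^sv$.
\end{proof}

The constants in \eqref{eq:main} are independent of $J$ and of all mesh sizes, including $h_1$. Since the hypothesis $s<\alpha\le1$ of \cite[Theorem 4.1]{BKM} forces $s<1$, every case of that theorem is covered. For $\alpha\le s<1$, the condition number bound $CJ^2$ given in \cite{BKM} is replaced by $CJ/(1-s)$.

\section{Preconditioner when $s=1$}
\label{sec:endpoint}

The lower constant in \eqref{eq:main} tends to zero as $s\to1$. For completeness we show that this is not a defect of the preconditioner. What is needed is the inequality $L\le CA_h$ that we have avoided so far. It is classical \cite{Oswald,BY}, and we prove it by the Fourier argument of \cite{BY}. The boundary condition is handled by averaging outside the domain, a device familiar from smoothed projections \cite{CW}. The passage from $s=1$ to smaller $s$ is the counterpart of the interpolation step in \cite{BNWX}. Below, $C$ denotes constants that depend only on $\Omega$, $\sigma$ and $\gamma$.

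\begin{theorem}
\label{thm:endpoint}
In the setting of Section \ref{sec:fem}, \eqref{eq:goal} holds for all $s\in[0,1]$, with constants that depend only on $\Omega$, $\sigma$ and $\gamma$.
\end{theorem}

\begin{proof}
The upper bound in \eqref{eq:abstract} and the inequality \eqref{eq:LB} are valid for all $s\in[0,1]$. It therefore suffices to prove $L\le CA_h$, since \eqref{eq:LH} and inversion then give $A_h^{-s}\le C^sL^{-s}\le2C^sB_h^s$.

For each vertex $\nu$ of $\T_k$, choose a ball $b_\nu$ of radius $\delta h_k$ inside the ball of radius $h_k$ about $\nu$, such that $b_\nu\cap\Omega=\emptyset$ if $\nu\in\partial\Omega$. The exterior cone property of a Lipschitz domain makes this possible with $\delta>0$ depending only on $\Omega$. For $w\in L^2_{\mathrm{loc}}(\reals^n)$, let $\Pi_kw$ be the continuous piecewise linear function on $\T_k$ that agrees at each vertex $\nu$ with the best affine approximation of $w$ in $L^2(b_\nu)$. If $w$ vanishes outside $\Omega$, then $\Pi_kw\in V_k$.

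For $T\in\T_k$, let $b_T$ be the ball of radius $2h_k$ about the barycenter of $T$. It contains $T$ and the balls $b_\nu$ of the vertices of $T$. By scaling, $|(\Pi_kw)(\nu)|\le Ch_k^{-n/2}\norm{w}_{L^2(b_\nu)}$. As $\Pi_k$ reproduces affine functions, it follows that $\norm{w-\Pi_kw}_{L^2(T)}\le C\norm{w-p}_{L^2(b_T)}$ for every affine $p$. We take either $p=0$ or, for $w\in H^2(\reals^n)$, the $p$ for which $w-p$ and its gradient have mean zero on $b_T$. In the second case we apply the Poincar\'e inequality twice. The balls $b_T$ have bounded overlap by quasi-uniformity, so
\begin{equation}
\label{eq:Pi}
\norm{w-\Pi_kw}\le C\norm{w}_{L^2(\reals^n)},\qquad\norm{w-\Pi_kw}\le Ch_k^2|w|_{H^2(\reals^n)}.
\end{equation}

Now extend $v\in V_h$ by zero to a function in $H^1(\reals^n)$, with unitary Fourier transform $\hat v$. Let $t>0$ be such that $G_t\ne0$, and let $m$ be the smallest index in \eqref{eq:G}. Then $h_{m-1}^2\le\gamma^2K_0/\lambda_m\le C/t$. Apply the first bound of \eqref{eq:Pi} to the part of $v$ with frequencies $|\xi|^2>t$, and the second to the rest. Since $\Pi_{m-1}v\in V_{m-1}$, we obtain
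\[
\inner{G_tv}{v}\le\norm{v-Q_{m-1}v}^2\le\norm{v-\Pi_{m-1}v}^2\le C\int_{\reals^n}\min\{1,|\xi|^4t^{-2}\}\,|\hat v(\xi)|^2\intd\xi.
\]
The resulting bound on $\inner{G_tv}{v}$ is trivial when $G_t=0$. The integral of the minimum over $t>0$ is $2|\xi|^2$, so by \eqref{eq:L} and Lemma \ref{lem:approx},
\[
\inner{Lv}{v}=\inner{A_1Q_1v}{v}+\int_0^\infty\inner{G_tv}{v}\intd t\le C\norm{\nabla v}^2.\qedhere
\]
\end{proof}

\end{document}
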